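# Exact minimax bounds on bandwidth selection in hazard estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of the bandwidth of a second-order kernel hazard estimator under random right censoring. The target is the minimizer of the integrated squared error (ISE) or of its mean (MISE), with a smooth compactly supported weight. The hazard ranges over a shrinking Sobolev neighbourhood, of order $s>2$, of a smooth positive function with nonzero weighted curvature. A selector is judged by the larger of its probabilities of oversmoothing and of undersmoothing beyond a given relative tolerance. For both targets and every $s>2$, we find the exact limit of the minimax value of this probability. For the MISE and $9/4<s<17/4$, where the rate is $n^{-4(s-2)/(4s+1)}$, the limit has a closed form that does not involve the kernel. The critical orders $9/4$ and $17/4$ are also covered. For the two-sided error we obtain explicit upper and lower bounds, which coincide outside these intermediate and critical cases. The censoring law is fixed and need not be smooth. The optimal selectors are tuned to that law and to the neighbourhood.

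*Keywords:* Hazard functions; Bandwidth selection; Exact minimax constants; Quadratic functionals; Right-censoring

*AMS Subject Classifications:* Primary: 62G07; Secondary: 62G20, 62N02

## 1. INTRODUCTION

Let $T$ be a lifetime with hazard rate $\lambda$, and let $C$ be an independent censoring time. We observe $n$ independent copies of $X=\min(T,C)$ and of the indicator of $\{T\le C\}$. Write $G(u)=P(C\ge u)$ and $H_\lambda(u)=P_\lambda(X\ge u)$. Let $N(u)$ count the failures observed up to time $u$, and let $Y(u)$ count the individuals at risk at $u$. The kernel estimator of $\lambda$ smooths the Nelson–Aalen increments $d\hat\Lambda=dN/Y$:

$$\hat\lambda_h(x)=\int K_h(x-u)\,d\hat\Lambda(u),\qquad K_h(x)=h^{-1}K(x/h).$$

For a weight function $w$, its accuracy is measured by

$$ISE(h,\lambda)=\int(\hat\lambda_h-\lambda)^2w\qquad\text{or}\qquad MISE(h,\lambda)=E_\lambda\, ISE(h,\lambda).$$

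Let $\hat h_\lambda$ and $h_\lambda$ be the respective smallest minimizers over $I_n=[n^{-1},n^{-\nu_0}]$, where $0<\nu_0<1/5$. A selector is a statistic $\hat h$ with values in $I_n$. The question is how close it can come to these targets.

For densities, Hall and Marron (1987, 1991) showed that the relative error is at least of order $n^{-1/10}$ for the ISE and $n^{-1/2}$ for the MISE. For the MISE under smoothness $2+\nu$ they also obtained a lower bound involving the exponent $4\nu/(4\nu+9)$, which comes from the estimation of quadratic functionals (Bickel and Ritov, 1988). For sufficiently smooth densities, the best constants are due to Hall and Johnstone (1992) for the ISE and to Fan and Marron (1992) for the MISE.

For censored hazards, Fermanian (2001) established the lower bounds $n^{-1/10}$ and $n^{-1/2}$. These rates are reached by the selectors of Patil (1993) and Fermanian (1999). His theorems bound the error probability from below as the tolerance constant tends to zero. They do not give its value at any tolerance.

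The range between the rates $n^{-1/10}$ and $n^{-1/2}$ is less well understood, because the usual information bounds do not apply there. For quadratic functionals in white noise, Donoho and Nussbaum (1990) found the best mean squared error among quadratic estimators. Butucea and Meziani (2011) computed upper constants in inverse problems and left their sharpness as a conjecture. Exact results over all procedures are available for the related testing problems (Ermakov, 1990; Comminges and Dalalyan, 2013).

This paper computes the limit of the local minimax one-sided error probability at every tolerance, for both criteria and every Sobolev order $s>2$. To our knowledge, no exact bound over all selectors has been published for the MISE with $9/4\le s\le17/4$, or for the ISE with $s=9/4$, even for uncensored densities. Above these orders our constants are the censored counterparts of those of Fan–Marron and Hall–Johnstone. We also find that the rate $n^{-\nu/5}$ in Theorem 3.1 of Fermanian (2001) is not a valid local lower bound for $\nu<5/2$ (Remark 3.2).

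Several ideas are borrowed. The Gaussian least favourable priors and the shape of the optimal filter follow Ermakov (1990); see Ji and Nussbaum (2012) for an exposition. The balance of bias against standard deviation follows Donoho and Nussbaum (1990) and Donoho (1994). Removing high frequencies from a cross-validation criterion goes back to Chiu (1991) and Hall, Marron and Park (1992).

In our problem the weight and the noise level vary with time, so the functional, the noise and the smoothness constraint have no common diagonal form. The filter and the prior must therefore depend on both time and frequency. Moreover the functional depends on $n$ and may be indefinite, and for the ISE the target is random.

## 2. BOUNDS INVOLVING TWO MIXTURES

### 2.1. Introduction and Summary

Fix $\tau>0$ and a hazard function $\lambda_0$. Assume

i. $K$ is even, compactly supported and of class $C^2$, with $\int K=1$ and $\mu=\int u^2K(u)\,du\ne0$.

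ii. $w\ge0$ is of class $C^\infty$, with compact support in $(0,\tau)$.

iii. $\lambda_0$ is positive and of class $C^\infty$ on $[0,\tau]$, and $\theta=\int w(\lambda_0'')^2>0$.

iv. $G(\tau)>0$.

Compared with Fermanian (2001), we ask more smoothness of $w$ and $\lambda_0$, and none of $G$. As in that paper, $G$ is fixed.

Let $\mathcal Ff(\xi)=\int f(x)e^{-i\xi x}dx$ and $|f|_s^2=(2\pi)^{-1}\int|\xi|^{2s}|\mathcal Ff|^2$. Fix $s=2+\nu>2$ and $L>0$. Let $\Theta_\delta$ be the set of hazard functions that coincide on $[0,\tau]$ with $\lambda_0+g$, for some $g\in L^2(\mathbb R)$ such that

$$|g|_s^2\le L,\qquad \|g\|_2\le\delta .$$

For the ISE, set $h^*_\lambda=\hat h_\lambda$ and $s_*=9/4$. For the MISE, set $h^*_\lambda=h_\lambda$ and let $s_*$ be the point of $[9/4,17/4]$ nearest to $s$. In both cases define

$$m=n^{2/(4s_*+1)},\qquad r_n=\frac{m^{9/2}}n=m^{4-2s_*},\qquad \mathcal E=\frac{\hat h-h^*_\lambda}{r_nh^*_\lambda}.$$

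The quantity of interest is

$$\mathcal P_{n,\delta}(\varepsilon)=\inf_{\hat h}\sup_{\lambda\in\Theta_\delta}\max\{P_\lambda(\mathcal E>\varepsilon),\,P_\lambda(\mathcal E<-\varepsilon)\}.$$

We write $\operatorname{Liminf}$ for $\lim_{\delta\to0}\liminf_{n\to\infty}$, define $\operatorname{Limsup}$ likewise, and write $\operatorname{Lim}$ when the two agree. The standard normal distribution function is $\Phi$.

To describe the constants, put $H_0=H_{\lambda_0}$ and

$$\sigma^2=\frac{\lambda_0}{H_0},\quad V=\int w\sigma^2,\quad R=\int K^2,\quad c=\Big(\frac{RV}{\mu^2\theta}\Big)^{1/5},\quad \kappa=5\mu^2\theta .$$

Let $\tilde K(u)=-(uK(u))'$ and $k=\mathcal FK$, so that $\tilde k(t)=\mathcal F\tilde K(t)=tk'(t)$. For a function $b$ of time and frequency, set

$$\langle\!\langle b\rangle\!\rangle=\frac1{2\pi}\int_0^\tau\!\!\int_{\mathbb R}b(x,t)\,dt\,dx .$$

Sections 2.2 and 2.3 attach to each criterion two functions $\psi(x)$ and $p(x,t)$. For $\beta=(\beta_+,\beta_-)\in[0,\infty)^2$, define

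$$q_\beta=(p-\beta_+|t|^{2s})_+-(-p-\beta_-|t|^{2s})_+,$$

$$S_\infty^2=\int_0^\tau\psi^2\sigma^2,\qquad S(\beta)^2=S_\infty^2+2\langle\!\langle\sigma^4q_\beta^2\rangle\!\rangle .$$

For $z>0$, let

$$\varepsilon(z)=\begin{cases}zS(0)&\text{if }s<s_*,\\ \min_\beta\big\{\tfrac12L(\beta_++\beta_-)+zS(\beta)\big\}&\text{if }s=s_*,\\ zS_\infty&\text{if }s>s_*.\end{cases}\tag{2.1}$$

This function increases continuously from $0$ to $\infty$ (Lemma 5.5), so every tolerance has the form $\varepsilon(z)$.

We write $\varepsilon(z)=B+zS$. If $s=s_*$, then $\beta$ denotes a minimizer in (2.1), $B=L(\beta_++\beta_-)/2$ and $S=S(\beta)$. Otherwise $B=0$.

### 2.2. Bounds in the Case of the ISE

Here $r_n=n^{-1/10}$, and we take

$$\psi=-\frac{2\mu\, w\lambda_0''}{\kappa c^2},\qquad p(x,t)=-\frac{2w(x)\tilde k(ct)}{\kappa c^4}.$$

**Theorem 2.1** *Under i–iv, for the ISE, every $s>2$ and every $z>0$,*

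$$\operatorname{Lim}\mathcal P_{n,\delta}(\varepsilon(z))=\Phi(-z).$$

*The constants for $s>9/4$ and $s<9/4$ are given respectively by*

$$S_\infty^2=\frac{4\mu^2}{\kappa^2c^4}\int w^2(\lambda_0'')^2\sigma^2,\qquad S(0)^2=S_\infty^2+\frac8{\kappa^2c^9}\int\tilde K^2\int w^2\sigma^4 .$$

**Remark 2.1** The rate is the same for all $s$, but the constant jumps at $9/4$. At that order it depends on the radius: $\varepsilon(z)$ tends to $zS_\infty$ as $L\to0$ and to $zS(0)$ as $L\to\infty$.

### 2.3. Bounds in the Case of the MISE

Here we take

$$p(x,t)=\frac{2w(x)\{k(ct)-1\}\tilde k(ct)}{\kappa c^4}\ \text{ if }s\le\tfrac94,\qquad p(x,t)=\frac{w(x)t^4}{5\theta}\ \text{ if }s>\tfrac94 .$$

We take $\psi=0$ if $s<17/4$, and otherwise $\psi=\psi_M$, where

$$\psi_M(u)=\frac{2(w\lambda_0'')''(u)}{5\theta}-\frac1{5V}\Big\{\frac{w(u)}{H_0(u)}+\int_u^\tau w\sigma^2\Big\}.$$

Put also

$$\rho=\frac{4\nu}{4\nu+9},\qquad M_\nu^2=\frac{16\nu^2}{9\pi(9+2\nu)(9+4\nu)}\int\Big(\frac{\lambda_0}{H_0}\Big)^2w^{2+9/(2\nu)} .$$

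**Theorem 2.2** *Under i–iv, for the MISE, every $s>2$ and every $z>0$,*

$$\operatorname{Lim}\mathcal P_{n,\delta}(\varepsilon(z))=\Phi(-z).$$

*If $9/4<s<17/4$, then $r_n=n^{-\rho}$ and*

$$\varepsilon(z)=\frac1{5\theta}\Big(\frac L{2(1-\rho)}\Big)^{1-\rho}\Big(\frac{zM_\nu}\rho\Big)^{\rho}.\tag{2.2}$$

*If $s\le9/4$, then $r_n=n^{-1/10}$ and $S(0)^2=8\kappa^{-2}c^{-9}\int(K*\tilde K-\tilde K)^2\int w^2\sigma^4$. If $s\ge17/4$, then $r_n=n^{-1/2}$, and at $s=17/4$,*

$$\varepsilon(z)=\min_{b>0}\Big\{\frac{Lb}{10\theta}+z\Big(S_\infty^2+\frac{M_{9/4}^2}{25\theta^2b^2}\Big)^{1/2}\Big\}.\tag{2.3}$$

**Remark 2.2** The kernel does not appear in (2.2). In that range, the tolerance $r_n\varepsilon(z)$ depends on $n$ and $G$ only through $M_\nu/n$. Asymptotically, censoring therefore multiplies the sample size needed for a given accuracy by the factor by which it multiplies $M_\nu$.

## 3. BOUNDS INVOLVING MULTIPLE MIXTURES

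The lower bounds of Section 2 compare two mixtures of hazard functions. Longer chains of mixtures give bounds for the two-sided error

$$\overline{\mathcal P}_{n,\delta}(\varepsilon)=\inf_{\hat h}\sup_{\lambda\in\Theta_\delta}P_\lambda(|\mathcal E|>\varepsilon).$$

**Theorem 3.1** *Under i–iv, for either criterion, every $s>2$ and every $z>0$,*

$$\Phi(-z)\le\operatorname{Liminf}\overline{\mathcal P}_{n,\delta}(\varepsilon(z))\le\operatorname{Limsup}\overline{\mathcal P}_{n,\delta}(\varepsilon(z))\le\Phi(-z)+\Phi(-z-2B/S).\tag{3.1}$$

*If $s\ne s_*$, the limit exists and equals $2\Phi(-z)$. In all cases, for every $\delta>0$,*

$$\lim_{\varepsilon\to0}\liminf_{n\to\infty}\overline{\mathcal P}_{n,\delta}(\varepsilon)=1.\tag{3.2}$$

*These statements remain true if the event $\{|\mathcal E|>\varepsilon\}$ is replaced by $\{\mathcal R(\hat h,\lambda)/\mathcal R(h^*_\lambda,\lambda)-1>2\varepsilon^2r_n^2\}$, where $\mathcal R$ is the criterion under consideration.*

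**Remark 3.1** When $s=s_*$ we do not determine the two-sided limit. For the MISE with $9/4<s<17/4$, however, $2B/S=9z/(2\nu)>2z$. The gap in (3.1) is then less than $\Phi(-3z)$, which is below $10^{-6}$ when $\Phi(-z)=0.05$.

**Remark 3.2** Theorem 3.1 of Fermanian (2001) states a lower bound of order $n^{-\nu/5}$ for the MISE under Hölder smoothness $2+\nu$. Its proof uses perturbations of one hazard that have a common compact support, are bounded in Hölder norm and tend to zero. Such perturbations are bounded in every Sobolev space of order less than $2+\nu$. Under i–iv, and for $\nu<5/2$, Theorem 4.1 below therefore gives a selector whose relative error is $o_P(n^{-\nu/5})$ uniformly over them.

The discrepancy comes from (5.57) of that paper, which bounds the variational distance for one observation where the whole sample is needed. We make no claim about the full Hölder class, which contains hazards with $\int w(\lambda'')^2=0$.

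## 4. SELECTORS ATTAINING THE BOUNDS

Write $\partial=h\,d/dh$, so that $\partial K_h=\tilde K_h$. The selectors estimate the zeros of

$$D^I_\lambda(h)=\kappa^{-1}h^{-4}\,\partial ISE(h,\lambda),\qquad D^M_\lambda(h)=\kappa^{-1}h^{-4}\,\partial MISE(h,\lambda).$$

We drop the superscripts when a statement applies to both criteria.

A symmetric kernel $F(u,u')$ also denotes its integral operator and its bilinear form. For a process $Z$ of bounded variation, $F^{\ne}(Z,Z)$ is the integral of $F\,dZ\,dZ$ over $[0,\tau]^2$ without the diagonal. For a function $b(x,t)$ that is even in $t$, let $\operatorname{Op}[b]$ be its Weyl quantization at scale $1/m$, with kernel

$$\operatorname{Op}[b](u,u')=\frac m{2\pi}\int b\Big(\frac{u+u'}2,t\Big)e^{imt(u-u')}dt .$$

Define symmetric forms by

$$A^I_h(f,f)=-\frac2{\kappa h^4}\int wf\,(\tilde K_h*f),\qquad A^M_h(f,f)=\frac2{\kappa h^4}\int w\,(K_h*f-f)(\tilde K_h*f).$$

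Then $A_h=m^4\operatorname{Op}[p_n]$, where $p_n(x,t)=m^{-4}\int A_h(x+\frac y2,x-\frac y2)\cos(mty)\,dy$. The symbol $p_n$ also depends on $h$.

Fix $z>0$ and $\eta>0$. Let $\chi(t)$ be smooth and even, with values in $[0,1]$, equal to $1$ for $|t|\le\eta$ and to $0$ for $|t|\ge2\eta$. When $s=s_*$, choose a smooth function $\Upsilon$ with $0\le\Upsilon'\le1$ that takes values in $[-\beta_--\eta,\beta_++\eta]$ and is the identity on $[-\beta_--\eta/2,\beta_++\eta/2]$. Set $Q_h=m^4\operatorname{Op}[q_n]$, where

$$q_n=\begin{cases}p_n&\text{if }s<s_*,\\ \chi p_n+(1-\chi)\{p-|t|^{2s}\Upsilon(p/|t|^{2s})\}&\text{if }s=s_*,\\ \chi p_n&\text{if }s>s_*.\end{cases}$$

In the middle line the second term is smooth and compactly supported, because $p/|t|^{2s}\to0$ as $|t|\to\infty$.

Let $b_0=L(\beta_+-\beta_-)/2$ if $s=s_*$, and $b_0=0$ otherwise. Put $W_h(u)=\int w(x)K_h(x-u)^2dx$ and $U_h=h\,\partial W_h$. Define

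$$\hat D^I(h)=Q_h^{\ne}(\hat\Lambda,\hat\Lambda)+r_nb_0+\frac1{\kappa h^4}\,\partial\!\int w\hat\lambda_h^2,$$

$$\hat D^M(h)=Q_h^{\ne}(\hat\Lambda,\hat\Lambda)+r_nb_0+\frac1{\kappa nh^5}\int\frac{U_h}{\hat H}\,d\hat\Lambda .$$

Here $\hat H=Y/n$ if $s<17/4$, and $\hat H(u)=G(u)e^{-\hat\Lambda(u-)}$ otherwise. The selector $\hat h$ is the smallest minimizer of $|\hat D|$ on $J_n=[cn^{-1/5}/2,\,2cn^{-1/5}]$.

**Theorem 4.1** *Assume i–iv. Along every sequence $\lambda\in\Theta_{\delta_n}$ with $\delta_n\to0$, there are numbers $b_n$ such that the error of this selector satisfies*

$$\mathcal E-b_n\xrightarrow{d}N(0,S_\eta^2),\qquad\limsup_n|b_n|\le B+\eta L .$$

*The constant $S_\eta$ does not depend on the sequence, and $\limsup_{\eta\to0}S_\eta\le S$.*

**Remark 4.1** These selectors are not adaptive, since they use $s$, $L$, $c$, $\theta$ and $\beta$. Except for the MISE with $s\ge17/4$, they use $G$ only through these numbers. For the ISE with $s<9/4$, $\hat D^I$ is the normalized derivative of the least squares cross-validation criterion.

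## 5. PROOFS

By a diagonal argument, it suffices to prove upper bounds along sequences $\lambda\in\Theta_{\delta_n}$ with $\delta_n\to0$. Our priors are also carried by such sets. We therefore work along such a sequence. A statement that holds along every sequence holds uniformly on $\Theta_{\delta_n}$. From now on $C$ denotes a constant, which may depend on $\eta$.

Only values on $[0,\tau]$ enter the criteria for large $n$. In Fourier computations we extend $\lambda_0|_{[0,\tau]}$ to a function in $C_c^\infty(\mathbb R)$ and identify $\lambda$ with $\lambda_0+g$. Then $\lambda$ is bounded in the Sobolev space $\mathbb H^s$. By interpolation, $\lambda\to\lambda_0$ uniformly and in $\mathbb H^r$ for all $r<s$. Also $\sigma_\lambda^2=\lambda/H_\lambda\to\sigma^2$ uniformly on $[0,\tau]$, where $\sigma^2$ is bounded away from $0$ and $\infty$.

Let $y_0=H_0(\tau)/2$ and $\Omega_n=\{Y(\tau)\ge ny_0\}$. The complement of $\Omega_n$ has exponentially small probability. On $[0,\tau]$ define the bounded martingale

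$$Z(x)=\int_0^x1\{Y\ge ny_0\}\,Y^{-1}(dN-Y\lambda\,du).$$

On $\Omega_n$ we have $d\hat\Lambda=\lambda\,du+dZ$.

The function $n\,d\langle Z\rangle/du=n\lambda1\{Y\ge ny_0\}/Y$ is bounded and tends to $\sigma^2$ uniformly in probability. As $Y(u)$ is binomial, this function has mean $\sigma_\lambda^2+O(1/n)$ and variance $O(1/n)$. The jumps of $Z$ are at most $1/(ny_0)$. For bounded deterministic $\varphi$ and $F$, the martingale isometry thus gives

$$E\Big(\int\varphi\,dZ\Big)^2\le\frac{C\|\varphi\|_2^2}n,\qquad E\,F^{\ne}(Z,Z)^2\le\frac{C\|F\|_2^2}{n^2},\qquad\operatorname{Var}\int\varphi\,d[Z]\le\frac{C\|\varphi\|_\infty^2}{n^3}.\tag{5.1}$$

### 5.1. Preliminary Lemmas

Say that a form $F$ has Fourier kernel $F^\sharp$ if

$$F(f,g)=(2\pi)^{-2}\iint F^\sharp(\xi,\xi')\,\overline{\mathcal Ff(\xi)}\,\mathcal Fg(\xi')\,d\xi\,d\xi'.$$

Write $\zeta=\xi-\xi'$, $\bar\xi=(\xi+\xi')/2$ and $\langle\xi\rangle=(1+\xi^2)^{1/2}$. The Fourier kernel of $\operatorname{Op}[b]$ is $(\mathcal F_xb)(\zeta,\bar\xi/m)$. Young's inequality and dominated convergence yield the following principle.

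**(S)** If $|F^\sharp|\le C_0\langle\zeta\rangle^{-2}\langle\xi\rangle^r\langle\xi'\rangle^{r'}$, then $F:\mathbb H^{r'}\to\mathbb H^{-r}$ has norm at most $CC_0$. If the $F_n^\sharp$ obey a common bound of this kind and converge pointwise to $F^\sharp$, and if $g_n\to g$ in $\mathbb H^{r'}$, then $F_ng_n\to Fg$ in $\mathbb H^{-r}$.

Our Fourier kernels decrease faster than any power of $\langle\zeta\rangle$. Since $\langle\xi\rangle\le2\langle\xi'\rangle\langle\zeta\rangle$, polynomial weights can be moved freely among $\xi$, $\xi'$ and $\bar\xi$.

We have $A_h^\sharp=\kappa^{-1}h^{-4}\,\mathcal Fw(\zeta)\,\Pi(h\xi,h\xi')$, where

$$\Pi^I(t,t')=-\tilde k(t)-\tilde k(t'),\qquad\Pi^M(t,t')=\{k(t)-1\}\tilde k(t')+\tilde k(t)\{k(t')-1\}.$$

The functions $k-1$, $\tilde k$ and $t\tilde k'$ are bounded. Each is $t^2$ times a smooth function that is bounded together with all its derivatives. At the origin, $k(t)-1\sim-\mu t^2/2$ and $\tilde k(t)\sim-\mu t^2$. Hence, for all $j$ and uniformly on $J_n$,

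$$|A_h^\sharp|+|\partial A_h^\sharp|\le C_j\langle\zeta\rangle^{-j}\times\begin{cases}h^{-2}\min(\langle\xi\rangle,1/h)^2&\text{(ISE)},\\ \min(\langle\xi\rangle,1/h)^4&\text{(MISE)}.\end{cases}\tag{5.2}$$

Substituting $\xi,\xi'=mt\pm\zeta/2$, and noting that $hm$ is bounded on $J_n$, we also obtain the following.

**(P)** Every $x$-derivative of $p_n$ and $\partial p_n$ is $O(1+t^4)$. All their derivatives in $(x,t)$ are uniformly bounded for bounded $t$. If $n^{1/5}h\to c$, then $p_n\to p$ locally uniformly, together with all $x$-derivatives.

By its definition, $p_n$ vanishes unless $x$ is within $O(h)$ of the support of $w$.

For a function $\varphi$ on $J_n$, put $\|\varphi\|_*^2=\int_{J_n}\{\varphi^2+(\partial\varphi)^2\}\,dh/h$.

**Lemma 5.1** *Uniformly on $J_n$, and also after applying $\partial$,*

$$D^M_\lambda(h)=A^M_h(\lambda,\lambda)+\frac1{\kappa nh^5}\int U_h\sigma_\lambda^2+O(1/n).\tag{5.3}$$

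*As a function of $y=\log(n^{1/5}h/c)$, $D^M_\lambda$ converges in $C^1$ to $(1-e^{-5y})/5$. Moreover $\|D^I_\lambda-D^M_\lambda\|_*=O_P(n^{-1/10})$. Both criteria equal $\{\mu^2\theta h^4/4+RV/(nh)\}(1+o_P(1))$ uniformly on $I_n$, and consequently $n^{1/5}h^*_\lambda\to c$ in probability.*

**Lemma 5.2** *Let $\tilde D$ be a random $C^1$ function with $\|\tilde D-D^M_\lambda\|_*=O_P(r_n)$, and let $\tilde h$ minimize $|\tilde D|$ on $J_n$. If $h_n$ is deterministic and $\log(h_n/h_\lambda)=O(r_n)$, then*

$$\log(\tilde h/h_n)=-\tilde D(h_n)+o_P(r_n).$$

**Lemma 5.3** *Let $\varphi_n\to\varphi$ in $L^2[0,\tau]$, with $\|\varphi_n\|_\infty=o(\sqrt n)$. Let $F_n(u,u')=m\gamma_n(\frac{u+u'}2,m(u-u'))$ be symmetric, with $|\gamma_n(x,y)|+|\nabla\gamma_n(x,y)|\le C\langle y\rangle^{-2}$. Suppose that $\gamma_n(x,y)\to(2\pi)^{-1}\int q(x,t)e^{ity}dt$ pointwise. Then*

$$\sqrt n\int\varphi_n\,dZ+\frac n{\sqrt m}F_n^{\ne}(Z,Z)\xrightarrow{d}N\Big(0,\int\varphi^2\sigma^2+2\langle\!\langle\sigma^4q^2\rangle\!\rangle\Big).$$

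Let $\mathcal S$ be the set of real functions in $C_c^\infty((0,\tau)\times\mathbb R)$ that are even in $t$. For $\alpha\in\mathcal S$ and independent Brownian motions $\mathbb W_1,\mathbb W_2$, define

$$f(x)=(\pi n\sqrt m)^{-1/2}\int_0^\infty\alpha(x,\xi/m)\{\cos(\xi x)\,d\mathbb W_1(\xi)+\sin(\xi x)\,d\mathbb W_2(\xi)\}.\tag{5.4}$$

This Gaussian function is smooth and has compact support in $(0,\tau)$.

**Lemma 5.4** *Let $v=\alpha^2$.*

(a) *$E\|f\|_2^2\le C\sqrt m/n$, and $E(\int\varphi f)^2\le C\|\varphi\|_2^2/(n\sqrt m)$ for $\varphi\in L^2$.*

(b) *Suppose that the real symbols $b_n$ are even in $t$, have a common compact $x$-support, have all $x$-derivatives $O(1+t^4)$, and tend to $b$ locally uniformly. Then, in probability,*

$$\frac n{\sqrt m}\operatorname{Op}[b_n](f,f)\to\langle\!\langle bv\rangle\!\rangle,\qquad m^{2(s_*-s)}|f|_s^2\to\langle\!\langle|t|^{2s}v\rangle\!\rangle .$$

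*The first limit also holds for $f+n^{-1/2}a$ in place of $f$, where $a\in C_c^\infty(0,\tau)$.*

(c) *If $f_1$ is an independent copy of $f$, then $E\exp(n\int ff_1/\sigma^2)\to\exp(\frac12\langle\!\langle v^2/\sigma^4\rangle\!\rangle)$.*

Let $\mathcal H$ be the Hilbert space of pairs $\vartheta=(a,v)$, where $a$ is a function on $[0,\tau]$ and $v(x,t)$ is even in $t$, with norm

$$\|\vartheta\|^2=\int\frac{a^2}{\sigma^2}+\frac12\Big\langle\!\!\Big\langle\frac{v^2}{\sigma^4}\Big\rangle\!\!\Big\rangle .$$

When the integrals exist, put $\Delta(\vartheta)=\int\psi a+\langle\!\langle pv\rangle\!\rangle$.

**Lemma 5.5** *The minimum in (2.1) is attained, $S>0$, and $\varepsilon(\cdot)$ is an increasing homeomorphism of $(0,\infty)$. For each $z>0$ there is $\vartheta=(a,v)$ with*

$$\|\vartheta\|=2z,\qquad\Delta(\vartheta)=2\varepsilon(z).$$

*If $s>s_*$, then $v=0$. If $s=s_*$, the positive and negative parts of $v$ satisfy $\langle\!\langle|t|^{2s}v_\pm\rangle\!\rangle\le L$.*

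*Proof of Lemma 5.1* Let $\varphi_h=K_h*\{w(K_h*\lambda-\lambda)\}$ and $F_h(u,u')=\int w(x)K_h(x-u)K_h(x-u')\,dx$. On $\Omega_n$,

$$ISE=\int w(K_h*\lambda-\lambda)^2+2\int\varphi_h\,dZ+F_h^{\ne}(Z,Z)+\int W_h\,d[Z].\tag{5.5}$$

Off $\Omega_n$, both sides and their first two $\partial$-derivatives are bounded by a power of $n$, uniformly on $I_n$. Taking expectations therefore gives

$$MISE=\int w(K_h*\lambda-\lambda)^2+\frac1n\int W_h\sigma_\lambda^2+O\Big(\frac1{n^2h}\Big),$$

and the remainder keeps its order under $\partial$ and $\partial^2$. This proves (5.3).

Uniformly on $I_n$ we have $hW_h\to Rw$, $U_h\to-Rw$, $\partial U_h\to0$, and $h^{-2}(K_h*\lambda-\lambda)\to\mu\lambda_0''/2$ in $L^2$. By (5.2) and (S), $A_h^M(\lambda,\lambda)\to\mu^2\theta/\kappa=1/5$ and $\partial A^M_h(\lambda,\lambda)\to0$ uniformly on $J_n$. The assertions about the MISE follow.

For $j\le2$ we have $\|\partial^j\varphi_h\|_2\le Ch^2$, $\|\partial^jF_h\|_2^2\le C/h$ and $\|\partial^jW_h\|_\infty\le C/h$. Put $\varrho_h=h^4+(nh)^{-1}$. By (5.1) and (5.5), for $h\in I_n$,

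$$E\big[\{\partial^j(ISE-MISE)\}^2;\Omega_n\big]\le C\Big(\frac{h^4}n+\frac1{n^2h}+\frac1{n^3h^2}\Big)\le Ch\varrho_h^2 .$$

Integration over $J_n$ gives the bound on $\|D^I_\lambda-D^M_\lambda\|_*$.

Finally, the function $\phi=(ISE-MISE)/\varrho_h$ satisfies

$$E\Big[\int_{I_n}\{\phi^2+(\partial\phi)^2\}\frac{dh}h;\Omega_n\Big]\le Cn^{-\nu_0}.$$

The Sobolev inequality in the variable $\log h$ gives $\sup_{I_n}|\phi|\to0$ in probability. ∎

*Proof of Lemma 5.2* The function $\phi=\tilde D-D^M_\lambda$ satisfies

$$\sup_{J_n}|\phi|\le C\|\phi\|_*,\qquad|\phi(h)-\phi(h')|\le\|\phi\|_*\,|\log(h/h')|^{1/2}.\tag{5.6}$$

By Lemma 5.1, $\tilde D$ changes sign on $J_n$ with probability tending to one, and then $\tilde D(\tilde h)=0$. Since $D^M_\lambda(h_\lambda)=0$ and $\partial D^M_\lambda$ is bounded away from zero, $\log(\tilde h/h_\lambda)=O_P(r_n)$. Hence

$$0=\tilde D(\tilde h)=\tilde D(h_n)+(1+o_P(1))\log(\tilde h/h_n)+O_P(r_n^{3/2}).\qquad∎$$

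*Proof of Lemma 5.3* Put $\Sigma(u)=\int_{[0,u)}F_n(u,u')\,dZ(u')$. The variable under study is the terminal value of the martingale

$$\sqrt n\int\big(\varphi_n+2\sqrt{n/m}\,\Sigma\big)\,dZ .$$

We use Rebolledo's theorem (Andersen et al., 1993, Theorem II.5.1). It gives asymptotic normality of a counting process martingale integral at time $\tau$ under two conditions. The predictable variation must converge in probability to a constant, which is then the limiting variance. The predictable variation due to jumps above any fixed positive size must tend to zero in probability.

The total variation of $F_n(u,\cdot)$ is $O(m)$. Integration by parts gives $\sup|\Sigma|\le Cm\sup|Z|=O_P(m/\sqrt n)$. Every possible jump is therefore at most $C\|\varphi_n\|_\infty/\sqrt n+O_P(\sqrt{m/n})=o_P(1)$, and the second condition holds.

The predictable variation is $(1+o_P(1))\int(\varphi_n+2\sqrt{n/m}\,\Sigma)^2\sigma^2$. The operator with kernel $|F_n|$ is uniformly bounded on $L^2$. By Fubini's theorem and (5.1), $\int\varphi_n\Sigma\sigma^2=O_P(n^{-1/2})$, so the cross term is $O_P(m^{-1/2})$.

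For the square term, write

$$\int\Sigma^2\sigma^2=\Gamma^{\ne}(Z,Z)+\int\Gamma(u,u)\,d[Z](u),\qquad\Gamma(u,u')=\int_{u\vee u'}^\tau F_n(x,u)F_n(x,u')\sigma^2(x)\,dx .$$

Here $|\Gamma(u,u')|\le Cm\langle m(u-u')\rangle^{-2}$. By (5.1), $(n/m)\Gamma^{\ne}(Z,Z)=O_P(m^{-1/2})$, and

$$\frac{4n}m\int\Gamma(u,u)\,d[Z]=\frac2m\iint_{[0,\tau]^2}F_n^2(u,u')\,\sigma^2(u)\sigma^2(u')\,du\,du'+o_P(1).$$

Substitute $u,u'=x\pm y/(2m)$. By continuity of translations in $L^1$, dominated convergence and Plancherel's identity, the right side tends to $2\langle\!\langle\sigma^4q^2\rangle\!\rangle$. ∎

*Proof of Lemma 5.4* Let $\phi_\xi(x)=\alpha(x,\xi/m)e^{i\xi x}$. The covariance of $f$ is $(2\pi n\sqrt m)^{-1}\int\phi_\xi(x)\overline{\phi_\xi(x')}\,d\xi$. The function $\phi_\xi$ vanishes unless $|\xi|\le Cm$, and $|\mathcal F\phi_\xi(\xi')|\le C_j\langle\xi'-\xi\rangle^{-j}$ for all $j$. Part (a) follows, the second bound by Young's inequality.

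For (b), a Gaussian quadratic form $F(f,f)$ has mean and variance

$$\frac1{2\pi n\sqrt m}\int F(\phi_\xi,\phi_\xi)\,d\xi\qquad\text{and}\qquad\frac2{(2\pi n\sqrt m)^2}\iint|F(\phi_\xi,\phi_{\xi'})|^2\,d\xi\,d\xi'.$$

Take $F=\operatorname{Op}[b_n]$. Its Fourier representation and the decay of $\mathcal F\phi_\xi$ give $|F(\phi_\xi,\phi_{\xi'})|\le C\langle\xi-\xi'\rangle^{-2}$. Shifting both frequency variables by $mt$ and using dominated convergence, we get

$$F(\phi_{mt},\phi_{mt})\to\int b(x,t)v(x,t)\,dx .$$

Thus $(n/\sqrt m)F(f,f)$ has mean tending to $\langle\!\langle bv\rangle\!\rangle$ and variance $O(1/m)$. The same computation applies to the Fourier multiplier $|\xi/m|^{2s}$. Since $n=m^{2s_*+1/2}$, it gives the second limit.

By (S), $\operatorname{Op}[b_n]a$ is bounded in $L^2$. By (a), adding $n^{-1/2}a$ to $f$ changes the normalized form by $O_P(m^{-1/2})$.

For (c), let $\mathcal C$ be the covariance operator of $\sqrt nf/\sigma$. By (a) its norm is $O(m^{-1/2})$. Its kernel is

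$$\frac{\sqrt m}{2\pi\sigma(x)\sigma(x')}\int\alpha(x,t)\alpha(x',t)e^{imt(x-x')}dt .$$

As at the end of the preceding proof, $\operatorname{tr}\mathcal C^2\to\langle\!\langle v^2/\sigma^4\rangle\!\rangle$. Diagonalizing $\mathcal C$, the expectation equals $\det(I-\mathcal C^2)^{-1/2}=\exp\{(\frac12+o(1))\operatorname{tr}\mathcal C^2\}$. ∎

*Proof of Lemma 5.5* For the ISE, $S_\infty>0$ by iii. For the MISE with $s\ge17/4$, $S_\infty>0$ because $\psi_M=-1/5$ near $0$. For the MISE in general, $p\sim wt^4/(5\theta)$ as $t\to0$ and $2s>4$, so $q_\beta\ne0$ for every $\beta$. Thus $S>0$ in all cases.

Let $s=s_*$. The function $S(\beta)$ is nonincreasing and lower semicontinuous. It is finite when $\beta_\pm>0$, since $q_\beta$ then has compact support. So the minimum in (2.1) is attained. As an attained minimum of strictly increasing affine functions, $\varepsilon(\cdot)$ is concave and strictly increasing. Taking $\beta_\pm$ small and positive shows that $\varepsilon(0+)=0$. Since $S(\beta)$ is bounded away from zero on bounded sets, $\varepsilon(\infty)=\infty$.

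At a minimizer, put

$$a=\frac{2z}S\sigma^2\psi,\qquad v=\frac{4z}S\sigma^4q_\beta .$$

Then $\|(a,v)\|=2z$. By convexity and monotone convergence, the right derivative of $S(\beta)^2$ in $\beta_\pm$ is $-4\langle\!\langle\sigma^4|t|^{2s}(q_\beta)_\pm\rangle\!\rangle$. It is a two-sided derivative when $\beta_\pm>0$. Minimality therefore gives $\langle\!\langle|t|^{2s}v_\pm\rangle\!\rangle\le L$, with equality when $\beta_\pm>0$.

On $\{\pm q_\beta>0\}$ we have $p=q_\beta\pm\beta_\pm|t|^{2s}$. Hence

$$\Delta(a,v)=2zS+L(\beta_++\beta_-)=2\varepsilon(z).$$

If $s<s_*$, use the same formulas with $p$, which is then square integrable, in place of $q_\beta$. If $s>s_*$, replace $q_\beta$ by $0$. ∎

### 5.2. Proof of the Main Theorems: The Upper Bounds

We first prove Theorem 4.1, in four steps.

*Decomposition.* The kernel $\operatorname{Op}[q_n]$ has the form required in Lemma 5.3. Both $\gamma_n$ and $\partial\gamma_n$ decrease faster than any power of $y$. For $s\ge s_*$ this follows from (P), since $q_n$ has compact support. For $s<s_*$ it follows from the definition of $A_h$, since $hm\asymp1$ and $\tilde K$ is compactly supported and $C^1$.

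The $x$-support of $\gamma_n$ lies in a compact subset of $(0,\tau)$. Restricting $Q_h$ or $\partial Q_h$ to $[0,\tau]^2$ therefore changes the expressions below by less than any power of $1/m$.

We claim that, on $\Omega_n$,

$$\hat D(h)-D_\lambda(h)=r_nb_0-(A_h-Q_h)(\lambda,\lambda)+\int\varphi_h\,dZ+Q_h^{\ne}(Z,Z)+\mathrm{Rem}(h),\tag{5.7}$$

where $\|\mathrm{Rem}\|_*=o_P(r_n)$ and $\varphi_h$ is as follows.

For the ISE, $D^I_\lambda=\kappa^{-1}h^{-4}\{\partial\int w\hat\lambda_h^2-2\int w\lambda\,\partial\hat\lambda_h\}$. Substituting $d\hat\Lambda=\lambda\,du+dZ$ gives (5.7) with

$$\varphi_h=2Q_h\lambda+2\kappa^{-1}h^{-4}\tilde K_h*(w\lambda).$$

For the MISE we use (5.3). If $s<17/4$, then

$$\int\frac{U_h}{\hat H}d\hat\Lambda-\int U_h\sigma_\lambda^2=\int\frac{U_h}{H_\lambda}dZ+\int U_h\Big(\frac1{\hat H}-\frac1{H_\lambda}\Big)d\hat\Lambda .$$

By (5.1) and $\sup|\hat H-H_\lambda|=O_P(n^{-1/2})$, this is $O_P(n^{-1/2})=o_P(r_n)$ in the norm $\|\cdot\|_*$. So (5.7) holds with $\varphi_h=2Q_h\lambda$.

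If $s\ge17/4$, then $\hat H(u)=H_\lambda(u)e^{-Z(u-)}$, and the same difference equals

$$\int\Big\{\frac{U_h(u)}{H_\lambda(u)}+\int_u^\tau U_h\sigma_\lambda^2\Big\}dZ(u)+\int U_h\sigma_\lambda^2(e^Z-1-Z)\,du+\int\frac{U_h}{H_\lambda}(e^{Z(u-)}-1)\,dZ .$$

The last two terms are $O_P(1/n)$ in $\|\cdot\|_*$, because $Z$ is bounded and $EZ(u)^2\le C/n$. So (5.7) holds with $\varphi_h$ equal to $2Q_h\lambda$ plus $(\kappa nh^5)^{-1}$ times the expression in braces.

*Study of the bias.* If $s<s_*$, then $A_h=Q_h$. Otherwise $p_n-q_n=|t|^{2s}e_n$, where $e_n$ vanishes for $|t|\le\eta$. By (P) and $2s>4$, all $x$-derivatives of $e_n$ and $\partial e_n$ are bounded. By (S),

$$\|(A_h-Q_h)(\lambda,\lambda)\|_*=O(m^{4-2s}).$$

This is $o(r_n)$ if $s>s_*$, and $O(r_n)$ if $s=s_*$.

Let now $s=s_*$ and $h=h_\lambda$. Again by (P) and $2s>4$, $e_n$ tends to $e=(1-\chi)\Upsilon(p/|t|^{2s})$ uniformly, together with all $x$-derivatives. For $|\bar\xi|\ge\eta m$, the identity $\xi\xi'=\bar\xi^2-\zeta^2/4$ gives

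$$\big||\bar\xi|^{2s}-|\xi\xi'|^s\big|\le Cm^{-2}\langle\zeta\rangle^{2s}|\bar\xi|^{2s}.$$

Let $f^{[s]}$ denote the function with Fourier transform $|\xi|^s\mathcal Ff$. By (S),

$$r_n^{-1}(A_h-Q_h)(\lambda,\lambda)=\operatorname{Op}[e](\lambda^{[s]},\lambda^{[s]})+o(1)=\operatorname{Op}[e](g^{[s]},g^{[s]})+o(1).$$

The second equality holds because $e$ vanishes near $t=0$, so that $\operatorname{Op}[e]\lambda_0^{[s]}\to0$ in $L^2$.

The sharp Gårding inequality (Zworski, 2012, Theorem 4.32) states that $\operatorname{Op}[b](f,f)\ge-C\|f\|_2^2/m$ for large $m$, whenever $b\ge0$ is smooth and bounded together with all its derivatives. Apply it to $\beta_++\eta-e$ and to $e+\beta_-+\eta$. Since $\|g^{[s]}\|_2^2\le L$,

$$-(\beta_-+\eta)L-o(1)\le r_n^{-1}(A_h-Q_h)(\lambda,\lambda)\le(\beta_++\eta)L+o(1).$$

In all cases, the number $b_n=r_n^{-1}(A_{h_\lambda}-Q_{h_\lambda})(\lambda,\lambda)-b_0$ thus satisfies $\limsup|b_n|\le B+\eta L$.

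*Study of the linear term.* The Fourier kernels of $Q_h$ and $\partial Q_h$ obey (5.2) with $m$ in place of $1/h$. For fixed $(\xi,\xi')$ we have $Q_h^\sharp=A_h^\sharp$ when $n$ is large. Note also that $\sqrt n\,r_n=m^{17/4-s_*}$. Applying (S) with $h=h_\lambda$, we obtain the following in $L^2[0,\tau]$.

- For the ISE, $\sqrt n\,r_nh^2\to c^2$ and
$$h^2\varphi_h\to-\frac{2\mu}\kappa\{w\lambda_0''+(w\lambda_0)''\}+\frac{2\mu}\kappa(w\lambda_0)''=c^2\psi .$$
- For the MISE with $s<17/4$, $\|\varphi_h\|_2\le Cm^{(4-s)_+}=o(\sqrt n\,r_n)$.
- For the MISE with $s\ge17/4$, $\lambda\to\lambda_0$ in $\mathbb H^4$. Hence $2Q_h\lambda\to2(w\lambda_0'')''/(5\theta)$ and $\varphi_h\to\psi_M$, while $\sqrt n\,r_n=1$.

In every case $\varphi_{h_\lambda}/(\sqrt n\,r_n)\to\psi$. The same kernel bounds give $\|\varphi_h\|_2+\|\partial\varphi_h\|_2\le C\sqrt n\,r_n$ uniformly on $J_n$. Finally $\|\varphi_h\|_\infty\le Cm^4$, so $\|\varphi_h\|_\infty/(\sqrt n\,r_n)\le C\sqrt{n/m}$.

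*Conclusion.* We have $\|Q_h\|_2+\|\partial Q_h\|_2\le Cm^{9/2}=Cnr_n$. By (5.1), (5.7) and the bounds above, $\|\hat D-D_\lambda\|_*=O_P(r_n)$.

Apply Lemma 5.2, with $h_n=h_\lambda$, to $\hat D$ and to $D_\lambda$. Its hypothesis holds by Lemma 5.1, which also shows that $h^*_\lambda$ is a zero of $D_\lambda$ in $J_n$ with probability tending to one. Subtracting the two expansions gives

$$\mathcal E=-r_n^{-1}(\hat D-D_\lambda)(h_\lambda)+o_P(1).$$

By (5.7) and Lemma 5.3, $\mathcal E-b_n$ is asymptotically centred normal with variance $S_\eta^2=S_\infty^2+2\langle\!\langle\sigma^4q^2\rangle\!\rangle$, where $q=\lim q_n$.

If $s<s_*$ then $q=p$, and if $s>s_*$ then $q=\chi p$. If $s=s_*$, then $|y-\Upsilon(y)|$ is at most the distance from $y$ to $[-\beta_-,\beta_+]$, so $|q|\le\chi|p|+|q_\beta|$. As $\chi p\to0$ in $L^2$ when $\eta\to0$, Theorem 4.1 is proved. ∎

At a tolerance $\varepsilon>B+\eta L$, each one-sided error probability of this selector is asymptotically at most $\Phi(-(\varepsilon-B-\eta L)/S_\eta)$. The probability that a normal variable falls outside $[-\varepsilon,\varepsilon]$ increases with the absolute value of its mean. The two-sided error probability is thus asymptotically at most

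$$\Phi\Big(-\frac{\varepsilon-B-\eta L}{S_\eta}\Big)+\Phi\Big(-\frac{\varepsilon+B+\eta L}{S_\eta}\Big).\tag{5.8}$$

Take $\varepsilon=B+zS$ and let $\eta\to0$. This gives the upper bounds in Theorems 2.1, 2.2 and 3.1.

### 5.3. Proof of the Main Theorems: The Lower Bounds

Call $\vartheta=(a,v)$ *admissible* if $a\in C_c^\infty(0,\tau)$ and $v=\alpha^2$ with $\alpha\in\mathcal S$, and if moreover

- $\langle\!\langle|t|^{2s}v\rangle\!\rangle<L$ when $s=s_*$;
- $v=0$ when $s>s_*$.

For admissible $\vartheta$, let $g=n^{-1/2}a+f$ with $f$ as in (5.4). By Lemma 5.4, the event

$$|g|_s^2\le L,\qquad\|g\|_2^2\le m^{2/3}/n,\qquad\sqrt n\,\Big|\int af/\sigma^2\Big|\le m^{-1/8}\tag{5.9}$$

has probability tending to one. Our prior is the law of $\lambda=\lambda_0+g$ conditioned on (5.9), the hazard being unchanged beyond $\tau$. On this event $\|g\|_\infty=o(1)$. For large $n$ the prior is therefore carried by $\Theta_{\delta_n}$, with $\delta_n=m^{1/3}/\sqrt n$.

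Let $P_{n,\vartheta}$ be the joint law of $\lambda$ and the data. The next two lemmas describe how the target moves with $\vartheta$, and how well the data can identify $\vartheta$.

**Lemma 5.6** *There is a statistic $\Xi_n$ such that, for every admissible $\vartheta$ and under $P_{n,\vartheta}$,*

$$\log h^*_\lambda=\Xi_n-r_n\{\Delta(\vartheta)+o_P(1)\}.$$

**Lemma 5.7** *Let $\vartheta_0,\dots,\vartheta_\ell$ be admissible and equally spaced on a line of $\mathcal H$, with spacing $d>0$. For any statistics $\hat\jmath_n$ with values in $\{0,\dots,\ell\}$,*

$$\liminf_n\frac1{\ell+1}\sum_{j=0}^\ell P_{n,\vartheta_j}(\hat\jmath_n\ne j)\ge\frac{2\ell}{\ell+1}\Phi(-d/2).$$

We first show how they imply the lower bounds. Fix $\ell\ge1$ and $z<z''<z'$, and take the pair given by Lemma 5.5 at the level $\ell z''$.

Approximate $a$ in $L^2$ by elements of $C_c^\infty(0,\tau)$. The sets $\{v>0\}$ and $\{v<0\}$ are open and disjoint, since $v$ is a positive function times a continuous one. Approximate $\sqrt{v_\pm}$ by elements $\alpha_\pm$ of $\mathcal S$ supported in these sets. The approximation is taken in $L^4$ and in $L^2$ with weight $|p|$, and also with weight $|t|^{2s}$ if $s=s_*$. Finally, multiply $\alpha_\pm$ by a factor slightly less than one.

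Keeping the same notation, we obtain $a$ and $v_\pm=\alpha_\pm^2$ such that $(0,v_-)$ and $(a,v_+)$ are admissible, and such that $\vartheta=(a,v_+-v_-)$ satisfies

$$\|\vartheta\|<2\ell z',\qquad\Delta(\vartheta)>2\varepsilon(\ell z).$$

Put $\vartheta_j=(0,v_-)+j\vartheta/\ell$ for $0\le j\le\ell$. Its second component is the square of $\sqrt{1-j/\ell}\,\alpha_-+\sqrt{j/\ell}\,\alpha_+$, because the two supports are disjoint. So every $\vartheta_j$ is admissible.

Given any selector, let $\hat\jmath_n$ minimize $|\log\hat h-\Xi_n+r_n\Delta(\vartheta_j)|$. Consecutive values of $\Delta(\vartheta_j)$ differ by more than $2\varepsilon(\ell z)/\ell$. By Lemma 5.6, under $P_{n,\vartheta_j}$ and outside an event of vanishing probability,

$$\hat\jmath_n>j\ \Rightarrow\ \mathcal E<-\varepsilon(\ell z)/\ell,\qquad\hat\jmath_n<j\ \Rightarrow\ \mathcal E>\varepsilon(\ell z)/\ell .$$

Apply Lemma 5.7 and let $z'\downarrow z$. For every $\delta>0$ we get

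$$\liminf_n\overline{\mathcal P}_{n,\delta}\big(\varepsilon(\ell z)/\ell\big)\ge\frac{2\ell}{\ell+1}\Phi(-z).\tag{5.10}$$

When $\ell=1$, only one kind of error is possible under each hypothesis. The same argument then gives $\liminf_n\mathcal P_{n,\delta}(\varepsilon(z))\ge\Phi(-z)$. This is the lower bound in Theorems 2.1 and 2.2 and in (3.1).

If $s\ne s_*$, then $\varepsilon(\ell z)/\ell=\varepsilon(z)$, and letting $\ell\to\infty$ in (5.10) gives $2\Phi(-z)$. In all cases, taking $\ell$ large and $z$ small gives (3.2).

*Proof of Lemma 5.6* Let $h=h_{\lambda_0}$, so that $D^M_{\lambda_0}(h)=0$. Use (5.3) and expand $\sigma_\lambda^2(u)=(\lambda_0+g)(u)\exp(\int_0^ug)/H_0(u)$. This gives

$$D^M_\lambda(h)=\int\psi_ng+A^M_h(g,g)+O(\|g\|_2^2+1/n),$$

where

$$\psi_n(u)=2A_h^M\lambda_0(u)+\frac1{\kappa nh^5}\Big\{\frac{U_h(u)}{H_0(u)}+\int_u^\tau U_h\sigma^2\Big\}.$$

By (S), $\psi_n\to\psi_M$ in $L^2[0,\tau]$. By Lemma 5.4(a), $\int\psi_ng=n^{-1/2}\{\int\psi_Ma+o_P(1)\}$. By (5.9), the remainder is $o(n^{-1/2})$.

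For the MISE, (P) and Lemma 5.4(b) give $A_h^M(g,g)=r_n\{\langle\!\langle pv\rangle\!\rangle+o_P(1)\}$. Since $n^{-1/2}=o(r_n)$ when $s<17/4$, we have $D^M_\lambda(h)=r_n\{\Delta(\vartheta)+o_P(1)\}$ for all $s$. By Lemma 5.1, $\log(h_\lambda/h)=-(1+o(1))D^M_\lambda(h)$. The result follows with $\Xi_n=\log h$.

For the ISE, the same computation with $m=n^{1/5}$ gives $D^M_\lambda(h)=O_P(r_n)$, and thus $\log(h/h_\lambda)=O_P(r_n)$. Lemma 5.2, applied conditionally on $\lambda$, yields

$$\log\hat h_\lambda=\log h-D^I_\lambda(h)+o_P(r_n).$$

Set $\Xi_n=\log h-D^I_{\lambda_0}(h)$, which depends on the data only. On $\Omega_n$,

$$D^I_\lambda(h)-D^I_{\lambda_0}(h)=-\frac2{\kappa h^4}\int wg\,(\tilde K_h*\lambda_0)+A_h^I(g,g)-\frac2{\kappa h^4}\int\tilde K_h*(wg)\,dZ .$$

Since $h^{-2}\tilde K_h*\lambda_0\to\mu\lambda_0''$ in $L^2$, Lemma 5.4 shows that the first two terms sum to $r_n\{\Delta(\vartheta)+o_P(1)\}$. By (5.1) and (5.9), the third is $O_P(h^{-4}m^{1/3}/n)=O_P(n^{-2/15})=o_P(r_n)$. ∎

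*Proof of Lemma 5.7* We identify the limiting likelihood ratios by matching second moments, a device familiar from Janson (1995).

Let $l_g$ be the likelihood ratio of one observation under $\lambda_0+g$ against $\lambda_0$. It equals $\exp(-\int_0^Xg)$, multiplied by $1+g(X)/\lambda_0(X)$ if the observation is uncensored. Hence

$$l_g\,l_{g_1}=l_{g+g_1+gg_1/\lambda_0}\,\exp\Big(\int_0^X gg_1/\lambda_0\Big).$$

Taking expectations and using Fubini's theorem,

$$E_{\lambda_0}\,l_gl_{g_1}=1+\int_0^\tau\frac{gg_1}{\sigma^2}(u)\exp\Big(-\int_0^u(g+g_1)\Big)du .$$

Suppose that $g=n^{-1/2}a+f$ and $g_1=n^{-1/2}a+f_1$ both satisfy (5.9). Dropping the exponential changes $n$ times the integral by $O(n\delta_n^3)=O(m/\sqrt n)=o(1)$. So, uniformly over such pairs,

$$(E_{\lambda_0}\,l_gl_{g_1})^n\le\exp\Big\{\int a^2/\sigma^2+n\int ff_1/\sigma^2+o(1)\Big\}.$$

Let $\mathcal L_{n,\vartheta}$ be the likelihood ratio of the whole sample under $P_{n,\vartheta}$ against $P_{\lambda_0}$. Integrate the last bound over two independent draws from the prior. The conditioning can be removed at the cost of a factor $1+o(1)$, because the integrand is positive. Lemma 5.4(c) then gives

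$$\limsup_nE_{\lambda_0}\mathcal L_{n,\vartheta}^2\le\exp\|\vartheta\|^2.\tag{5.11}$$

Next, the elements $\omega=(\sigma^2\varphi,2\sigma^4q)$, with $\varphi\in C_c^\infty(0,\tau)$ and $q\in\mathcal S$, form a dense subspace of $\mathcal H$. With $d\Lambda_0=\lambda_0\,du$, define

$$T_n(\omega)=\sqrt n\int\varphi\,d(\hat\Lambda-\Lambda_0)+\frac n{\sqrt m}\operatorname{Op}[q]^{\ne}(\hat\Lambda-\Lambda_0,\hat\Lambda-\Lambda_0).$$

Under $\lambda_0+g$ and on $\Omega_n$, this statistic equals

$$\Big\{\sqrt n\int\varphi g+\frac n{\sqrt m}\operatorname{Op}[q](g,g)\Big\}+\sqrt n\int\Big(\varphi+2\sqrt{\frac nm}\operatorname{Op}[q]g\Big)dZ+\frac n{\sqrt m}\operatorname{Op}[q]^{\ne}(Z,Z).$$

By Lemma 5.4, the term in braces tends in prior probability to $\int\varphi a+\langle\!\langle qv\rangle\!\rangle=\langle\omega,\vartheta\rangle_{\mathcal H}$. By (5.9), the function $\sqrt{n/m}\operatorname{Op}[q]g$ is $O(m^{-1/6})$ in $L^2$ and $o(\sqrt n)$ in supremum norm. Lemma 5.3, applied conditionally on $g$, shows that

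$$T_n(\omega)\xrightarrow{d}N\big(\langle\omega,\vartheta\rangle_{\mathcal H},\|\omega\|^2\big)\quad\text{under }P_{n,\vartheta}.\tag{5.12}$$

Take $\vartheta=0$ and use linearity in $\omega$. Under $P_{\lambda_0}$, the finite-dimensional laws of $T_n$ then converge to those of the isonormal Gaussian process $\mathbb G$ on $\mathcal H$.

Put $\mathcal L_j=\exp\{\mathbb G(\vartheta_j)-\|\vartheta_j\|^2/2\}$, so that $E\mathcal L_j^2=\exp\|\vartheta_j\|^2$. Given $\eta'>0$, choose $\omega_j$ in the dense subspace and bounded continuous functions $\phi_j$ such that

$$E\{\mathcal L_j-\phi_j(\mathbb G(\omega_j))\}^2\le\eta'^2 .$$

By (5.12), $E_{\lambda_0}[\mathcal L_{n,\vartheta_j}\phi_j(T_n(\omega_j))]\to E[\mathcal L_j\phi_j(\mathbb G(\omega_j))]$. Expanding the square and using (5.11), we obtain

$$\limsup_nE_{\lambda_0}\{\mathcal L_{n,\vartheta_j}-\phi_j(T_n(\omega_j))\}^2\le\eta'^2 .$$

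As $\eta'$ is arbitrary, it follows that

$$\limsup_n\sum_jP_{n,\vartheta_j}(\hat\jmath_n=j)\le\limsup_nE_{\lambda_0}\max_j\mathcal L_{n,\vartheta_j}\le E\max_j\mathcal L_j .$$

The right side is the sum of the success probabilities of the nearest-mean rule for $\ell+1$ unit-variance normal laws whose means are spaced by $d$. It equals $\ell+1-2\ell\,\Phi(-d/2)$. ∎

### 5.4. Proof of the Main Theorems: Explicit Constants and Excess Risk

The formulas for $S(0)$ follow from Plancherel's identity.

For the MISE with $9/4<s\le17/4$ we have $p\ge0$, so $\beta_-=0$. Put $b=5\theta\beta_+$. Then $5\theta q_\beta=(wt^4-b|t|^{4+2\nu})_+$, which vanishes for $|t|\ge(w/b)^{1/(2\nu)}$. Since

$$\int_0^1u^8(1-u^{2\nu})^2du=\frac{8\nu^2}{9(9+2\nu)(9+4\nu)},$$

we find

$$S(\beta)^2=S_\infty^2+(5\theta)^{-2}M_\nu^2\,b^{-9/(2\nu)}.$$

For $s=17/4$ this gives (2.3). For $s<17/4$ we have $S_\infty=0$, so

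$$5\theta\,\varepsilon(z)=\min_{b>0}\{Lb/2+zM_\nu b^{-9/(4\nu)}\}.$$

At the minimum the two terms are in the ratio $(1-\rho):\rho$. This gives (2.2), and also $2B/S=9z/(2\nu)$.

It remains to prove the last assertion of Theorem 3.1. Write $h^*=h^*_\lambda$. For $h^*e^y\in J_n$,

$$\mathcal R(h^*e^y,\lambda)-\mathcal R(h^*,\lambda)=\kappa h^{*4}\int_0^ye^{4u}D_\lambda(h^*e^u)\,du .$$

By Lemma 5.1 and (5.6), uniformly in $u$,

$$D_\lambda(h^*e^u)=D^M_\lambda(h^*e^u)-D^M_\lambda(h^*)+O_P(r_n|u|^{1/2}).$$

Also $\mathcal R(h^*,\lambda)=(\kappa/4)h^{*4}(1+o_P(1))$.

Fix $0<\varepsilon_1<\varepsilon<\varepsilon_2$. These relations show that the relative excess risk is $2y^2+o_P(r_n^2)$, uniformly for $|y|\le2\varepsilon_2r_n$. With probability tending to one, it increases with $|y|$ on the rest of $J_n$. By Lemma 5.1, it is bounded away from zero on $I_n\setminus J_n$, again with probability tending to one. Outside an event of vanishing probability we therefore have

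$$\{|\mathcal E|>\varepsilon_2\}\subset\Big\{\frac{\mathcal R(\hat h,\lambda)}{\mathcal R(h^*,\lambda)}-1>2\varepsilon^2r_n^2\Big\}\subset\{|\mathcal E|>\varepsilon_1\}.$$

The bound (5.8) is continuous in $\varepsilon$. In (5.10), the tolerance is continuous and strictly increasing in $z$, and the bound is continuous in $z$. Letting $\varepsilon_1\uparrow\varepsilon$ and $\varepsilon_2\downarrow\varepsilon$ transfers both bounds to the excess risk. ∎
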